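# How many patient subgroups can a binary outcome certify?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential tests for the order of a mixture of generalized linear models give a lower confidence bound for the number of patient subgroups. We ask how large this bound can be with $n$ patients when both the test and the true population are as favourable as possible. A normal response can certify of order $n^2$ subgroups. We prove that a binary response can certify only $O(n^{2/3})$, whatever the link, the covariates and the true mixture, and that this order is attained. For logistic mixtures with $d$ subgroup-specific covariates, a continuous design and risks bounded away from 0 and 1, the exact order is $n^{2d/(3d+2)}$. Covariates with a bounded common effect do not change the exponent. Both ceilings follow from one finite-sample inequality that holds for every finite mixture.

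## 1. Introduction

Patients with the same diagnosis often differ in how their biomarkers relate to the outcome. Gao et al. (2021) describe such differences by a mixture of generalized linear models (GLMs). They test for one subgroup, then two, and so on, and report the first order that is not rejected. Because this controls false positives, a reported order is a claim that at least that many subgroups exist. Their simulations show much lower power for logistic than for normal mixtures, and they list several possible causes. It is natural to ask whether a binary outcome limits the number of subgroups that *any* valid procedure can report.

Several lines of work bear on this question. Donoho (1988) showed that the order of a mixture admits lower, but not upper, confidence bounds. Kasahara and Shimotsu (2014) estimated lower bounds through matrix ranks. Li and Chen (2010) derived the null limit of the EM test at a fixed order. Gassiat and Naulet (2026) studied minimax order estimation for separated Gaussian mixtures. For logistic mixtures, Hayashida and Sugasawa (2026) compared the detection of two components with the recovery of their labels, and Li, Zhang and Bing (2026) obtained estimation rates for the regression function. These results do not determine the largest order that a sample can certify.

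Two existing techniques give partial answers. The first compares the truth with its best $m$-component approximation (Barron, 1993; Makovoz, 1996; Siegel and Xu, 2024). For logistic mixtures with risks bounded away from 0 and 1, it shows that rejecting $m$ subgroups takes at least of order $m^{1+1/d}$ patients. The second compares sampling with and without replacement. It gives indistinguishability for $n=o(m^{1/2})$ in general (Diaconis and Freedman, 1980), and for $n=o(m)$ when the components overlap enough (Han and Niles-Weed, 2024).

We show that the sharp sample sizes are $m^{3/2}$ for binary outcomes in general, and $m^{3/2+1/d}$ in the logistic setting just described. Each exceeds what those techniques give by a factor of $m^{1/2}$. The main step replaces an arbitrary mixture by a random $m$-component mixture whose approximation error is small and spread over many directions. Explicit tests then show that neither exponent can be improved.

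## 2. Method

### 2.1 The framework

We observe $n$ independent copies of $D=(Y,X,Z)$. The covariates $X\in\mathbb R^d$, $d\ge1$, have subgroup-specific effects, and $Z\in\mathbb R^q$, $q\ge0$, has a common effect. The law of $(X,Z)$, called the design, is known and is the same in every subgroup. As in Gao et al. (2021), the true law $P_*$ has density
$$
f_*(D)=\sum_{h=1}^M\alpha_h f(D;\theta_h,\gamma),\qquad \alpha_h>0,\quad \sum_h\alpha_h=1 .
$$
The number $M$ and the coefficients are unrestricted and may depend on $n$. In the *logistic model*, $Y\in\{0,1\}$ and each subgroup has a risk of the form
$$
\sigma(\theta_0+\theta^Tx+\gamma^Tz),\qquad \sigma(t)=1/(1+e^{-t}). \tag{1}
$$

Let $\mathcal M_m$ be the set of mixtures with at most $m$ components. A test of $\mathcal M_m$ has level $a$ if it rejects with probability at most $a$ under every member of $\mathcal M_m$. Suppose a procedure $\hat m$ exceeds the true order with probability at most $a$ under every mixture. Then $\{\hat m>m\}$ is a level-$a$ test. Conversely, any such test defines such a procedure: report $m+1$ on rejection and 1 otherwise.

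Fix $0<a<b<1$ and define
$$
n_m=\min\{n:\ \text{some level-}a\text{ test of }\mathcal M_m\text{ has power at least }b\text{ at some mixture }P_*\}.
$$
This is a best-case sample size. A lower bound on $n_m$ applies to every procedure and every population.

The bounds use the functions
$$
s_h=f(\,\cdot\,;\theta_h,\gamma)/f_*-1\in L^2(P_*)
$$
and the quantities
$$
T_r=\min_{\dim V\le r}\ \sum_{h=1}^M\alpha_h\operatorname{dist}^2(s_h,V),
$$
where $V$ ranges over linear subspaces of $L^2(P_*)$. Thus $T_0$ is the $\chi^2$-information between the subgroup label and one observation. More generally, $T_r$ is the sum of their squared canonical correlations after the largest $r$ are removed.

### 2.2 A test at a target mixture

To bound $n_m$ from above, we choose a target $P_*$ and a bounded feature vector $\xi(D)$ with mean zero under $P_*$. We arrange that its mean has Euclidean norm at least $\Delta$ under every law in $\mathcal M_m$. The test rejects $\mathcal M_m$ when
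$$
U_n=\frac1{n(n-1)}\sum_{i\ne k}\xi(D_i)^T\xi(D_k)\le\frac{\Delta^2}2 . \tag{2}
$$
In words, it rejects when the data agree with the target more closely than an $m$-component mixture would allow. The null model is never fitted.

## 3. Finite-sample theory

The first theorem holds for any family of component densities. All proofs are in the supplementary material.

**Theorem 1.** *Let $m\ge8$ and $r=\lfloor m/4\rfloor-2$. For a probability vector $w$, let $P_w$ have density $\sum_hw_hf(\,\cdot\,;\theta_h,\gamma)$. For every $n$ there is a distribution $\nu$ on vectors $w$ with at most $m$ nonzero entries such that $Q=\int P_w^{\otimes n}\,d\nu(w)$ satisfies*
$$
1+\chi^2(Q\,\|\,P_*^{\otimes n})\le\exp\Big\{\Big(\frac{102\,nT_r}{m^{3/2}}\Big)^2\Big\}.
$$
*Consequently, every level-$a$ test of $\mathcal M_m$ has power at most $a+73\,nT_r/m^{3/2}$ at $P_*$.*

The null mixtures only reweight the true components. The bound therefore persists under any restriction on the coefficients, and even if the list of possible components is known. For categorical outcomes, $T_r$ has a universal bound.

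**Theorem 2.** *Let $m\ge 8$.*

*(i) If $Y$ takes $K$ values, then for every component family, design and true mixture, every level-$a$ test of $\mathcal M_m$ has power at most*
$$
a+73(K-1)\,n/m^{3/2}.
$$

*(ii) In the logistic model with $q=0$ and $X$ uniform on the unit circle in $\mathbb R^2$, we have $n_m\asymp m^{3/2}$.*

For a binary outcome and any $\delta>0$, part (i) shows that every valid procedure satisfies
$$
P_*\Big\{\hat m>\max\big(8,\lceil(73n/\delta)^{2/3}\rceil\big)\Big\}\le a+\delta .
$$

The population in part (ii) has a rare outcome. The next theorem excludes this through Conditions (C1) and (C2) of Section S1, which keep the overall risk in $[\epsilon,1-\epsilon]$ and bound the common effect by $B$. Let $n_m(\epsilon,B)$ be defined like $n_m$, with $P_*$ required to satisfy these two conditions. The null class $\mathcal M_m$ remains unrestricted.

**Theorem 3.** *Consider the logistic model, and let $m\ge8$.*

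*(i) For every design and every $P_*$ satisfying (C1) and (C2), every level-$a$ test of $\mathcal M_m$ has power at most*
$$
a+C\,n/m^{3/2+1/d},
$$
*where $C$ depends only on $d$, $\epsilon$ and $B$.*

*(ii) If the design has a density bounded below on some ball (Condition (C3)), then*
$$
n_m(\epsilon,B)\asymp m^{3/2+1/d}.
$$

In the setting of part (ii), the largest number of subgroups that $n$ patients can certify is therefore of exact order $n^{2d/(3d+2)}$. There is no logarithmic factor, and the exponent does not involve $q$.

## 4. Examples

### 4.1 Normal and logistic mixtures

Suppose $(X,Z)$ has a bounded density with bounded support, and the components are normal linear regressions with intercepts and unit variance. The classical birthday argument gives $n_m\asymp m^{1/2}$, as follows.

For the lower bound, draw $m$ components independently from the true mixing distribution and weight them equally. The resulting sample can be coupled with one from $P_*$ unless two patients use the same draw. This has probability at most $n(n-1)/(2m)$.

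For the upper bound, take $M$ equally weighted components with zero slopes and intercepts $G,2G,\dots,MG$. Reject when the responses lie within $\sqrt G$ of $n$ distinct multiples of $G$. The power tends to one as $G,M\to\infty$.

Under $\mathcal M_m$, all $n$ labels are distinct with probability at most $e^{-n(n-1)/(2m)}$. Suppose instead that two patients share a subgroup with slope vector $v=(\theta,\gamma)$. Apart from an event of vanishing probability, rejection requires the difference of their means to lie within $3\sqrt G$ of a nonzero multiple of $G$. For large $G$ this is impossible if $v=0$. Otherwise the difference has density $O(1/|v|)$, and its range meets $O(|v|/G)$ such windows. The probability is thus $O(G^{-1/2})$, uniformly in $v$. For $n\ge C\sqrt m$ and large $G$, the test has level $a$.

The table collects the exact orders.

| Setting | Patients needed to reject $m$ subgroups | Subgroups certifiable from $n$ patients |
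|---|---|---|
| Normal regression | $m^{1/2}$ | $n^2$ |
| Binary outcome, most favourable model | $m^{3/2}$ | $n^{2/3}$ |
| Logistic, (C1)–(C3), $d=4$ | $m^{7/4}$ | $n^{4/7}$ |
| Logistic, (C1)–(C3), $d=2$ | $m^{2}$ | $n^{1/2}$ |
| Logistic, (C1)–(C3), $d=1$ | $m^{5/2}$ | $n^{2/5}$ |

### 4.2 Comparison with other approaches

Makovoz (1996) approximated convex combinations of sigmoids by $m$ terms with squared error $O(m^{-1-1/d})$. This gives the bound $m^{1+1/d}$ mentioned in Section 1.

No comparison with a single null mixture can do better. By (5) and Lemma 4(a) below, the target risk in Theorem 3(ii) is at squared $L^2$ distance at least $c\,m^{-1-1/d}$ from every risk in $\mathcal M_m$. Each null mixture can therefore be distinguished from the target with $O(m^{1+1/d})$ patients. Theorem 3 shows that excluding all of them with one test takes $m^{1/2}$ times as many.

The closest predecessor of Theorem 1 is Theorem 1.5 of Han and Niles-Weed (2024). It compares $n$ coordinates of a noisy exchangeable sequence of length $m$ with a mixture of product laws. It bounds the $\chi^2$ divergence by $O(n^2/m^2)$, with a constant depending on the $\chi^2$ capacity and the Hellinger diameter of the family. In our problem the weights may be chosen freely. Theorem 1 uses this freedom to reach $n^2/m^3$, with no condition on the diameter.

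## 5. Discussion

We have determined the largest number of subgroups that a valid analysis of binary outcomes can report. A procedure that exceeds these ceilings with high probability must lose control of false positives at some mixture of lower order.

The results describe growth in $m$. The constants are not optimized, and the bounds do not explain numerically the powers that Gao et al. (2021) report for $m\le3$. The tests proving sharpness are tailored to one target, whose slopes are allowed to grow with $m$. They show that the ceilings cannot be lowered, and are not meant to replace the EM test.

Theorem 2 also relies on the design being common to all subgroups. It would be useful to find the corresponding ceiling when membership depends on the covariates.

---

# Supplementary material

## S1. Assumptions

The following conditions concern the logistic model and are used only for Theorem 3. Write $\pi_*(X,Z)=P_*(Y=1\mid X,Z)$, and fix $\epsilon\in(0,1/2)$ and $B\ge0$.

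- **(C1)** $\epsilon\le\pi_*(X,Z)\le1-\epsilon$ almost surely.
- **(C2)** The true common effect satisfies $|\gamma^TZ|\le B$ almost surely.
- **(C3)** $(X,Z)$ has a Lebesgue density $\rho$ that is bounded away from zero on some ball of $\mathbb R^{d+q}$.

Condition (C1) does not restrict the risks of individual subgroups. Below, $\|\cdot\|_F$ is the Frobenius norm, and the constants $c$ and $C$ may change between occurrences.

## S2. Proof of Theorems 1–3

The lemmas stated in this section are proved in Section S3.

### S2.1 Proof of Theorem 1

We use the second-moment method (Ingster and Suslina, 2003), with the prior that minimizes the second moment. Its optimality reduces the problem to finding one good weight vector, which the following lemma provides.

**Lemma 1.** *Let $s_1,\dots,s_M$ lie in a Euclidean space $H$, and put $g(w)=\sum_hw_hs_h$. Let $\alpha$ be a probability vector with $g(\alpha)=0$. Let $m\ge8$ and $T>0$, and suppose that $\sum_h\alpha_h\operatorname{dist}^2(s_h,V)\le T$ for a subspace $V$ of dimension at most $r=\lfloor m/4\rfloor-2$. Let $F:H\to\mathbb R$ be convex and $C^2$, with $F(0)=0$ and $\operatorname{tr}\nabla^2F\le m/4$ everywhere. Then some probability vector $w$ with at most $m$ nonzero entries satisfies*
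$$
|g(w)|^2\le51T/m,\qquad F(g(w))\le51T/m .
$$

Let $H$ be the span of the $s_h$ in $L^2(P_*)$. A subspace attaining $T_r$ may be taken inside $H$, and $g(\alpha)=0$. Fix $T>T_r$ and put $R^2=51T/m$.

Let $\mathcal K$ be the set of probability vectors with at most $m$ nonzero entries and $|g(w)|\le R$. It is compact, and it is nonempty by Lemma 1 with $F=0$.

We have $dP_w/dP_*=1+g(w)$, and $g(w)$ has mean zero under $P_*$. For a distribution $\nu$ on $\mathcal K$, it follows that
$$
\mathcal E(\nu):=1+\chi^2\Big(\int P_w^{\otimes n}d\nu\,\Big\|\,P_*^{\otimes n}\Big)=\iint\{1+\langle g(w),g(w')\rangle\}^n\,d\nu(w)\,d\nu(w').
$$
By weak compactness, $\mathcal E$ has a minimizer $\nu$. For each $w\in\mathcal K$, the derivative of $\mathcal E\{(1-t)\nu+t\delta_w\}$ at $t=0$ is nonnegative. Hence
$$
\mathcal E(\nu)\le\int\{1+\langle g(w),g(w')\rangle\}^n\,d\nu(w')\le e^{W(g(w))}, \tag{3}
$$
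where
$$
W(g)=\log\int e^{n\langle g,g(w')\rangle}\,d\nu(w').
$$
The second inequality uses $0\le1+\langle g(w),g(w')\rangle$, which holds because this is the inner product of two likelihood ratios.

The function $W$ is smooth and convex, and $W(0)=0$. Its Hessian is $n^2$ times the covariance of $g(w')$ under an exponential tilt of $\nu$. Its trace is therefore at most $n^2R^2$.

Apply Lemma 1 with $F=mW/(4n^2R^2)$. This gives $w\in\mathcal K$ with
$$
W(g(w))\le4n^2R^4/m=(102\,nT)^2/m^3 .
$$
By (3), the same quantity bounds $\log\mathcal E(\nu)$. The minimum of $\mathcal E$ over all distributions on vectors with at most $m$ nonzero entries is attained, and it obeys this bound for every $T>T_r$. This proves the first claim.

A level-$a$ test rejects with probability at most $a$ under $Q$. By Pinsker's inequality and $\mathrm{KL}\le\log(1+\chi^2)$,
$$
\mathrm{TV}(Q,P_*^{\otimes n})\le\frac{102}{\sqrt2}\,\frac{nT_r}{m^{3/2}}\le\frac{73\,nT_r}{m^{3/2}} .
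$$
The power bound follows. ∎

### S2.2 Proof of Theorem 2

(1) Let $p_h(y\mid X,Z)$ be the outcome probabilities in subgroup $h$. Since $p_h^2\le p_h$,
$$
1+T_0=E\sum_y\frac{\sum_h\alpha_hp_h(y\mid X,Z)^2}{\sum_h\alpha_hp_h(y\mid X,Z)}\le K,
$$
with $0/0=0$. Thus $T_r\le T_0\le K-1$, and Theorem 1 gives part (i). It also gives $n_m\ge c\,m^{3/2}$ in part (ii).

(2) The reverse inequality uses the following bound for the test (2).

**Lemma 2.** *Let $\mu_P$ and $\Sigma_P$ be the mean and covariance of $\xi(D)$ under $P$. Suppose that $\mu_{P_*}=0$ and that $|\mu_P|\ge\Delta>0$ on $\mathcal M_m$. Suppose also that*
$$
\|\Sigma_P\|_F\le\Lambda\max(1,|\mu_P|^2/\Delta^2)\quad\text{on }\mathcal M_m\cup\{P_*\}.
$$
*For $n\ge2$, both error probabilities of (2) are at most $16(y+y^2)$, where $y=\Lambda/(n\Delta^2)$.*

Put $N=2m$. Divide the circle into $2N$ consecutive equal arcs $A_1,B_1,\dots,A_N,B_N$, with $B_0=B_N$. For a law $P$, let $p$ be the vector with entries $p(I)=P(Y=1,X\in I)$ over these arcs. Define
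$$
L_j(p)=p(A_j)-p(B_{j-1})-p(B_j).
$$

*The target.* Write $X=(\cos t,\sin t)$, and let $t_j$ be the midpoint of $A_j$. Take $N$ equally weighted subgroups with risks
$$
\sigma\big(\lambda\{\cos(t-t_j)-\cos(\pi/(2N))\}\big).
$$
These have the form (1). As $\lambda\to\infty$, we have $p_*(A_j)\to1/(2N^2)$ and $p_*(B_j)\to0$. Fix $\lambda$ so large that $|p_*|\le N^{-3/2}$ and $L_j(p_*)\ge1/(4N^2)$ for all $j$. Let $\xi(D)=(Y1\{X\in I\})_I-p_*$, so that $\mu_P=p-p_*$.

*Separation from the null.* On the circle, every risk (1) is a nonincreasing function of the distance from some point $t_0$. Suppose $t_0\notin A_j$. Reflection in the diameter through an endpoint of $A_j$ exchanges $A_j$ with the adjacent arc. For at least one endpoint, $t_0$ lies in the closed half-circle containing that adjacent arc. This reflection moves no point of $A_j$ farther from $t_0$. The component therefore contributes a nonpositive amount to $L_j$.

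For $P\in\mathcal M_m$, it follows that $L_j(p)\le0$ for at least $N-m=N/2$ indices. By Cauchy–Schwarz,
$$
6|\mu_P|^2\ge\sum_jL_j(\mu_P)^2\ge\frac N2\cdot\frac1{16N^4}.
$$
We may thus take $\Delta=N^{-3/2}/14$.

*The covariance.* Since $0\preceq\Sigma_P\preceq\operatorname{diag}(p)$, we have $\|\Sigma_P\|_F\le|p|\le14\Delta+|\mu_P|$. Lemma 2 applies with $\Lambda=15\Delta$, so $y=210N^{3/2}/n$. The test has level $a$ and power at least $b$ once $n\ge Cm^{3/2}$. ∎

### S2.3 Proof of Theorem 3

**Lemma 3.** *Under (C1) and (C2), $T_r\le C(r+1)^{-1/d}$ for all $r\ge0$, where $C$ depends only on $d$, $\epsilon$ and $B$.*

**Lemma 4.** *Under (C3), there is a constant $C_1$, depending only on the design, with the following property. For every integer $\ell\ge1$ and $N=\ell^d$, there are bounded functions $\psi_1,\dots,\psi_N$ of $(x,z)$, and risks $\varphi_1,\dots,\varphi_N$ of the form (1) with $\gamma=0$, such that the coefficients $c_j(f)=E\{f(X,Z)\psi_j(X,Z)\}$ satisfy $c_j(1)=0$ and:*

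*(a) $E(\sum_jv_j\psi_j)^2\le C_1\ell\,|v|^2$ for all $v\in\mathbb R^N$;*

*(b) $\sum_j|c_j(f)|^{1/2}\le C_1$ for every risk $f$ of the form (1);*

*(c) $\sum_kc_j(\varphi_k)\ge1/2$ for every $j$.*

(1) For $m\ge8$ we have $\lfloor m/4\rfloor-1\ge m/11$. Theorem 1 and Lemma 3 therefore give part (i), and hence the lower bound in part (ii).

(2) For the upper bound, put $\beta=(1-2\epsilon)/2$. Let $\ell$ be the smallest integer with $N=\ell^d\ge8C_1^2m/\beta$, so that $N\asymp m$. Take the target risk
$$
\pi_*=2\epsilon\,\sigma(0)+\frac{1-2\epsilon}N\sum_{k=1}^N\varphi_k .
$$
This is a logistic mixture satisfying (C1) and (C2). By (c), $c_j(\pi_*)\ge\beta/N$ for every $j$.

Let $\pi$ be the risk of a law $P\in\mathcal M_m$, with weights $w_1,\dots,w_m$. By (b) and subadditivity of the square root,
$$
\sum_j|c_j(\pi)|^{1/2}\le C_1\sum_h\sqrt{w_h}\le C_1\sqrt m . \tag{4}
$$
At most $C_1(2mN/\beta)^{1/2}\le N/2$ indices can therefore have $|c_j(\pi)|\ge\beta/(2N)$. The remaining indices give
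$$
\sum_j\{c_j(\pi)-c_j(\pi_*)\}^2\ge\frac{\beta^2}{8N}=:\Delta^2 . \tag{5}
$$

Set $\xi_j(D)=(Y-\pi_*)\psi_j$. Its mean under $P$ is $c_j(\pi)-c_j(\pi_*)$. By (a) and $|Y-\pi_*|\le1$, the covariance of $\xi$ has operator norm at most $C_1\ell$ under every mixture. Lemma 2 applies with $\Lambda=C_1\ell\sqrt N$, and
$$
y=\frac{8C_1\ell N^{3/2}}{\beta^2n}\le\frac{Cm^{3/2+1/d}}n .
$$
This proves the upper bound. ∎

## S3. Proof of Lemmas 1–4

### S3.1 Proof of Lemma 1

We minimize a potential whose concave part forces sparsity. Moving in a large subspace that avoids a few harmful directions is an idea from discrepancy theory (Lovett and Meka, 2015; Bansal, 2019). Square-root potentials were used for sparsification by Allen-Zhu, Liao and Orecchia (2015).

Let $t_h$ be the projection of $s_h$ on $V^\perp$. Let $\mathcal W$ be the set of $w\ge0$ satisfying
$$
\sum_hw_h=1,\qquad g(w)\perp V,\qquad g(w)\perp\nabla F(0),\qquad\sum_hw_h|t_h|^2=\sum_h\alpha_h|t_h|^2 .
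$$
These are at most $r+3$ linear equations, and $\mathcal W$ is a compact set containing $\alpha$. On $\mathcal W$ we have $g(w)=\sum_hw_ht_h$, and $F(g(w))\ge0$ by convexity.

Define
$$
\Phi(w)=\sum_h\sqrt{w_h},\qquad G(x)=\int_0^x\max(u,\sqrt m)^{-3}\,du .
$$
The function $G$ is concave and $C^1$, with $0\le G\le3/(2m)$. Let $w$ minimize
$$
J(w)=|g(w)|^2+F(g(w))+34T\,G(\Phi(w))
$$
over $\mathcal W$. All three terms are nonnegative, and $J(w)\le J(\alpha)\le51T/m$. It remains to show that $w$ has at most $m$ nonzero entries.

Suppose it has $N\ge m+1$. By concavity of $G$, the point $w$ also minimizes
$$
\tilde J(w')=|g(w')|^2+F(g(w'))+34T\,G'(\Phi(w))\,\Phi(w')
$$
over $\mathcal W$. Since $\max(\Phi(w),\sqrt m)\le\sqrt N$, we have $G'(\Phi(w))\ge N^{-3/2}$.

Consider the perturbations $w_h+\tau\sqrt{w_h}\,z_h$, with $z\in\mathbb R^N$ indexed by the support of $w$. Define $Sz=\sum_h\sqrt{w_h}\,z_ht_h$. The last constraint in $\mathcal W$ gives $\operatorname{tr}S^*S\le T$.

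Let $\mathcal Z$ be the subspace of vectors $z$ that preserve the linear equations and are orthogonal to the leading $\lceil m/4\rceil-1$ eigenvectors of $S^*S$. Its codimension is at most
$$
r+2+\lceil m/4\rceil=\lfloor m/4\rfloor+\lceil m/4\rceil\le(m+1)/2\le N/2 .
$$
The orthogonal projection $\Pi$ on $\mathcal Z$ thus has rank $k\ge N/2$. The operator $\Gamma=S\Pi S^*$ satisfies
$$
\operatorname{tr}\Gamma\le T,\qquad\|\Gamma\|_{\rm op}\le T/\lceil m/4\rceil\le4T/m .
$$

For $z\in\mathcal Z$, the perturbation stays in $\mathcal W$ for small $\tau$ of either sign. The second derivative of $\tilde J$ at $\tau=0$ is therefore nonnegative. Summing over an orthonormal basis of $\mathcal Z$ gives
$$
0\le2\operatorname{tr}\Gamma+\operatorname{tr}(\Gamma\,\nabla^2F)-\frac{34T}4\,G'(\Phi(w))\sum_h\frac{\Pi_{hh}}{\sqrt{w_h}} . \tag{6}
$$
The first two terms total at most $3T$. For the last term, $\sum_h\Pi_{hh}=k$ and $\sum_h\Pi_{hh}w_h\le1$. Jensen's inequality then gives
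$$
\sum_h\Pi_{hh}w_h^{-1/2}\ge k^{3/2}\ge(N/2)^{3/2}.
$$
The right side of (6) is at most $\{3-34/(8\sqrt2)\}T<0$, a contradiction. ∎

### S3.2 Proof of Lemma 2

The statistic $U_n$ has mean $|\mu_P|^2$ and variance
$$
\frac{4\mu_P^T\Sigma_P\mu_P}n+\frac{2\|\Sigma_P\|_F^2}{n(n-1)} .
$$
Put $\delta^2=\max(\Delta^2,|\mu_P|^2)$. By assumption $\|\Sigma_P\|_F\le ny\delta^2$, so the variance is at most $4(y+y^2)\delta^4$. An error of either type requires $|U_n-|\mu_P|^2|\ge\delta^2/2$. Chebyshev's inequality completes the proof. ∎

### S3.3 Proof of Lemma 3

(1) *Reduction to risks.* If $\pi_h$ is the risk of subgroup $h$, then
$$
s_h=\frac{(Y-\pi_*)(\pi_h-\pi_*)}{\pi_*(1-\pi_*)} .
$$
By (C1), the linear map $u\mapsto(Y-\pi_*)u/\{\pi_*(1-\pi_*)\}$, from $L^2$ of the design to $L^2(P_*)$, has squared norm at most $1/\{\epsilon(1-\epsilon)\}$. Also, $\pi_*$ is a convex combination of the $\pi_h$. It therefore suffices to find a space of dimension at most $r$ within distance $C(r+1)^{-1/(2d)}$ of every $\pi_h$.

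(2) *Half-spaces.* We use the packing lemma of Haussler (1995), in the form of Matoušek (1999, Lemma 5.14). Suppose a family of sets has at most $C_0k^d$ traces on any $k$ points, where $d>1$. Then, on any finite ground set, a subfamily whose members differ pairwise on more than a fraction $\delta$ of the points has at most $C\delta^{-d}$ members. The constant depends only on $C_0$ and $d$.

The open half-spaces of $\mathbb R^d$, together with $\emptyset$ and $\mathbb R^d$, satisfy this hypothesis. The bound extends to any law of $X$, because a finite $\delta$-separated family remains $\delta/2$-separated on a large enough sample. For $d=1$ the same bound follows by using quantiles.

Take the span of the indicators of a maximal separated family. For each $k\ge0$, this gives a space $V_k$ of functions of $x$, of dimension at most $k$, within $L^2$ distance $C(k+1)^{-1/(2d)}$ of every half-space indicator. For small $k$ we take $V_k=\{0\}$.

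If $F$ is a continuous distribution function, then
$$
F(\theta_0+\theta^Tx)=\int1\{\theta_0+\theta^Tx>u\}\,dF(u).
$$
By convexity of the distance to $V_k$, these functions obey the same bound.

(3) *The common effect.* Put $t=\theta_0+\theta^Tx+B$ and $v(z)=1-e^{\gamma^Tz-B}$. By (C2), $0\le v\le v_0:=1-e^{-2B}<1$. We have
$$
\sigma(\theta_0+\theta^Tx+\gamma^Tz)=\frac{(1-v)\sigma(t)}{1-v\sigma(t)}=\sum_{j\ge1}(1-v)v^{j-1}\sigma(t)^j .
$$
Each $\sigma^j$ is a continuous distribution function, and $v$ is the same in all subgroups.

Let $k_j=\lfloor r/(2j^2)\rfloor$ and $V=\sum_j(1-v)v^{j-1}V_{k_j}$. Then $\dim V\le r$. Since $k_j+1\ge(r+1)/(2j^2)$,
$$
\operatorname{dist}(\pi_h,V)\le C\sum_{j\ge1}v_0^{\,j-1}\Big(\frac{2j^2}{r+1}\Big)^{1/(2d)}\le C(r+1)^{-1/(2d)} .
$$
This is the space required in part (1). ∎

### S3.4 Proof of Lemma 4

The functions $\psi_j$ are ridgelets at a single scale. That a jump across a hyperplane has sparse ridgelet coefficients is due to Candès (2001). We prove the version needed here, which is uniform over all slopes and common effects.

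(1) *Construction.* Separate affine changes of $x$ and $z$ preserve the family (1). We may therefore assume that $\rho\ge c>0$ on $[-d-1,d+1]^d\times[-1,1]^q$. Write $x=(x_1,x')$.

Fix $C^\infty$ probability densities $\chi$ and $\zeta$ supported in $[-1,1]^{d-1}$ and $[-1,1]^q$. A factor of dimension zero is omitted. Fix a real $\omega\in C_c^\infty(-1,1)$ with $\omega(0)=1$ and vanishing moments of orders $0,\dots,2d+2$. A high derivative of a suitable bump function will do. Then
$$
\omega(t)=\int\eta(\tau)e^{i\tau t}\,d\tau,
$$
where $\eta$ is a Schwartz function with a zero of order at least $2d+3$ at the origin.

Let $A\ge1$ be a constant to be chosen, and put $L=A\ell$. For $j=(j_0,j')\in\{1,\dots,\ell\}^d$, define
$$
l_j(x)=x_1+\frac{j'^Tx'-j_0}\ell,\qquad u_j(x)=-L\,\chi(x')\,\omega'(Ll_j(x)),\qquad\psi_j=\frac{u_j(x)\zeta(z)}{\rho(x,z)} .
$$
The numerator is supported in the box above, and we set $\psi_j=0$ outside it. Thus $\psi_j$ is bounded, and
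$$
c_j(f)=\iint f(x,z)u_j(x)\zeta(z)\,dx\,dz .
$$
Since $u_j=-\partial_{x_1}\{\chi\,\omega(Ll_j)\}$, we have $c_j(f)=0$ whenever $f$ does not depend on $x_1$. In particular $c_j(1)=0$.

(2) *A decay estimate.* Let $\hat\chi(v)=\int\chi(x')e^{iv^Tx'}dx'$. Let $\kappa$ be smooth, with $|\kappa^{(k)}(\tau)|\le C|\tau|^{-k}$ for $0\le k\le3$. We claim that
$$
I_\kappa(v,s)=\int\eta(\tau)\kappa(\tau)\hat\chi(\tau v)e^{i\tau s}\,d\tau
$$
satisfies
$$
|I_\kappa(v,s)|\le C(1+|v|)^{-2d}(1+|s|)^{-3}. \tag{7}
$$

For any Schwartz function $\phi$, any vector $v$ and $k\le3$,
$$
|\partial_\tau^k\phi(\tau v)|\le C|\tau|^{-k}(1+|\tau v|)^{-2d}, \tag{8}
$$
with $C$ independent of $v$. Moreover, $1+|v|\le(1+|\tau|^{-1})(1+|\tau v|)$. The zero of $\eta$ absorbs the resulting negative powers of $|\tau|$.

Hence the derivatives of $\eta(\tau)\kappa(\tau)\hat\chi(\tau v)$ of orders 0 to 3 are bounded by $C(1+|v|)^{-2d}(1+|\tau|)^{-2}$. This gives (7) directly for $|s|\le1$, and after three integrations by parts for $|s|>1$.

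(3) *Proof of (b).* Let $f=\sigma(\theta_0+\theta_1x_1+\theta'^Tx'+\gamma^Tz)$. If $\theta_1=0$, all coefficients vanish. Replacing $f$ by $1-f$ only changes their signs, so assume $\theta_1>0$.

Put $v=\theta'/\theta_1$, $t=-\theta_0/\theta_1$ and $R=(S-\gamma^T\tilde Z)/\theta_1$. Here $S$ is standard logistic and $\tilde Z$ is independent of $S$ with density $\zeta$. Then
$$
\int f(x,z)\zeta(z)\,dz=\Pr(x_1>t-v^Tx'+R).
$$
Integrating first in $x_1$ gives
$$
\begin{aligned}
c_j(f)&=E\int\chi(x')\,\omega\{(Aj'-Lv)^Tx'+Lt-Aj_0+LR\}\,dx'\\
&=I_\kappa(Aj'-Lv,\ Lt-Aj_0),
\end{aligned}\tag{9}
$$
where $\kappa(\tau)=Ee^{i\tau LR}$.

The characteristic functions of $S$ and $\tilde Z$ are fixed Schwartz functions. By (8), $\kappa$ meets the conditions of part (2) uniformly in $\theta$, $\gamma$ and $L$. Therefore
$$
\sum_j|c_j(f)|^{1/2}\le C\sum_{j'\in\mathbb Z^{d-1}}(1+|Aj'-Lv|)^{-d}\sum_{j_0\in\mathbb Z}(1+|Lt-Aj_0|)^{-3/2}\le C .
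$$

(4) *Proof of (c).* For $H_k=1\{l_k>0\}$, the calculation in (9) with $R=0$ gives
$$
c_j(H_k)=I_1\big(A(j'-k'),\,A(k_0-j_0)\big).
$$
In particular $c_j(H_j)=\omega(0)=1$. By (7), we can fix $A$, independently of $\ell$, so that $\sum_{k\ne j}|c_j(H_k)|\le1/4$ for all $j$. Then $\sum_kc_j(H_k)\ge3/4$. By dominated convergence, $\varphi_k=\sigma(\lambda l_k)$ satisfies (c) for large $\lambda$.

(5) *Proof of (a).* Define
$$
\Omega(s)=\int\omega'(t+s)\omega'(t)\,dt=2\pi\int\tau^2|\eta(\tau)|^2e^{i\tau s}\,d\tau .
$$
Integration in $x_1$ gives
$$
\int u_ju_k\,dx=L\int\chi(x')^2\,\Omega\{A(j'-k')^Tx'+A(k_0-j_0)\}\,dx' .
$$
The proof of (7) applies with $\chi^2$ in place of $\chi$, with $2\pi\tau^2|\eta|^2$ in place of $\eta$, and with $\kappa=1$. The Gram matrix of the $u_j$ therefore has absolute row sums at most $CL$, and so has operator norm at most $CL$. Since $\rho\ge c$ on the supports,
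$$
E\Big(\sum_jv_j\psi_j\Big)^2\le\frac1c\int\zeta^2\,dz\int\Big(\sum_jv_ju_j\Big)^2dx\le C\ell\,|v|^2 .
$$
This completes the proof. ∎
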